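# Bandit Algorithms Based on Random Reweighting: Exact Posterior Representation and Optimality for Convex Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study bandit algorithms that explore by giving the past observations random exponential weights and refitting the model. Riou and Honda (2020) showed that this is asymptotically optimal for bounded rewards, where the fit is a weighted average. We determine why the method works and how far it extends.

First, in any mixture of known distributions, the randomly weighted maximum likelihood estimator is an *exact* draw from a Bayesian posterior in which a few observations have been replaced. This holds for every data set. With high probability, the number of replacements is at most the numerical rank of the likelihood matrix. For $n$ bounded rewards seen through Gaussian noise it is $O(\log n)$, however fine the grid of reward values.

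Second, reweighting and refitting attains the Burnetas–Katehakis regret bound in every weakly compact convex model, including models with noisy, censored or heavy-tailed rewards. Third, convexity is necessary: for a connected non-convex model of fully supported distributions on a finite set, no consistent estimator can be bootstrapped optimally for all reward functions.

**Keywords:** Thompson Sampling, Bayesian Bootstrap, Multi-armed Bandit Problem, Mixture Models

## 1. Introduction

In a stochastic multi-armed bandit, an agent repeatedly chooses one of $K$ unknown distributions and observes a sample from it. Every choice other than the best adds to its regret. The agent knows a *model*, that is, a class containing these distributions. The model determines a lower bound on the coefficient of $\log T$ in the regret (Lai and Robbins, 1985; Burnetas and Katehakis, 1996).

Three families of algorithms aim at this bound. The first computes a minimal Kullback–Leibler divergence or a test statistic for each arm (Honda and Takemura, 2010; Cappé et al., 2013). Ramdas (2026) used such tests to characterize the models in which the bound is attainable. The second is Thompson Sampling (TS), which draws a model from a posterior (Agrawal and Goyal, 2013). Without conjugacy it usually relies on approximate inference, as for the Dirichlet process mixtures of Urteaga and Wiggins (2018). The third replaces the posterior by a bootstrap, which fits the model to randomly reweighted data (Eckles and Kaptein, 2014; Osband and Van Roy, 2015; Vaswani et al., 2018). It needs only a fitting routine that accepts weights.

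The theory of the third family has advanced one model at a time. Riou and Honda (2020) proved that a Dirichlet-weighted average of the rewards and one artificial reward, called Non-parametric TS, is optimal on $[0,1]$. Later work treated risk measures (Baudry et al., 2021; Chang, 2026), moment conditions (Baudry et al., 2023) and growing grids (Belomestny et al., 2023). These analyses rely on the sampled distribution being an explicit Dirichlet vector. For a general likelihood, the method is the weighted likelihood bootstrap of Newton and Raftery (1994). It agrees with a posterior in special cases (Rubin, 1981; Lo, 1993). Otherwise it is mainly justified by asymptotic normality (Lyddon et al., 2019), which says nothing about the events of probability $1/T$ that drive exploration.

As an example, suppose that a service compares several designs by a satisfaction score in $[0,1]$, and that users add Gaussian noise to their scores before reporting them. The reports follow a Gaussian mixture with an arbitrary mixing distribution. On a grid of scores, a weighted fit of this mixture is a concave maximization problem, whereas the posterior is a sum over all assignments of scores to users. We would like to know how the fit is related to the posterior, and whether using it costs any regret.

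This paper answers these questions with three results.

- **The bootstrap is a posterior sample.** In every mixture model, the weighted estimator is an exact posterior draw after a few observations are replaced (Theorems 3 and 4). Nothing is assumed about how the data were generated.
- **Convexity is sufficient.** Reweighting and refitting achieves the regret lower bound in every weakly compact convex model (Theorem 5).
- **Convexity is necessary.** For connected models on a finite set, no other consistent estimator gives optimality without convexity (Theorem 6).

The main difficulty is that the estimator is defined only implicitly. To bound the expected regret, we must also bound its distribution from below on very atypical data. We compute this distribution exactly, using the primal and dual solutions of the fitting problem as coordinates for the weights. These coordinates are known from interior point methods (Megiddo, 1989), and Jacobians that sum over subsets of the data also occur in fiducial inference (Hannig et al., 2016). To our knowledge, the resulting posterior representation is new.

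## 2. Preliminaries

Observations lie in a compact metric space $\mathcal Y$. This covers any Polish space, by embedding it in the Hilbert cube. The model $\mathcal M$ is a weakly compact set of distributions on $\mathcal Y$. The value of a distribution is given by a known continuous function $\rho:\mathcal M\to[0,1]$. Usually $\rho$ is a mean reward, but the reward need not be observed.

Arm $k\in[K]$ produces i.i.d. observations from $F_k\in\mathcal M$. Let $\mu_k=\rho(F_k)$, $\mu^*=\max_k\mu_k$ and $\Delta_k=\mu^*-\mu_k$. If $N_k(T)$ counts the pulls of arm $k$ in $T$ rounds, the expected regret is $\mathrm E[R_T]=\sum_k\Delta_k\mathrm E[N_k(T)]$. A policy whose regret is $o(T^a)$ for all $a>0$ on all instances satisfies

$$
\liminf_{T\to\infty}\frac{\mathrm E[N_k(T)]}{\log T}\ge\frac1{\mathcal K_{\inf}(F_k,\mu^*)},\qquad 
\mathcal K_{\inf}(F,\mu)=\inf_{G\in\mathcal M:\,\rho(G)>\mu}\mathrm{KL}(F\|G), \tag{1}
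$$

for every suboptimal arm (Burnetas and Katehakis, 1996; Garivier et al., 2019).

Let $\overline{\mathcal K}(F,\mu)$ be the same infimum under the constraint $\rho(G)\ge\mu$. By compactness, it is positive when $\rho(F)<\mu$. By monotonicity, it equals $\mathcal K_{\inf}(F,\mu)$ for all but countably many $\mu$. Moreover,

$$
\overline{\mathcal K}(F,\mu)=\mathcal K_{\inf}(F,\mu)\quad\text{if $\mathcal M$ is convex, $\rho$ is concave and }\mu<\max_{\mathcal M}\rho. \tag{2}
$$

Indeed, mixing $G$ with a fraction $t$ of a maximizer of $\rho$ makes the constraint strict, and adds at most $-\log(1-t)$ to the divergence.

For $\beta\in(0,1)$, let $H_\beta(F,G)=\int f^{1-\beta}g^\beta$, where $f$ and $g$ are densities for a common measure. We also write $H_\beta(f,g)$. We use two facts from van Erven and Harremoës (2014).

- **(H1)** $H_\beta$ is jointly upper semicontinuous for weak convergence.
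- **(H2)** As $\beta\downarrow0$, the quantity $-\beta^{-1}\log H_\beta(F,G)$ increases to $\mathrm{KL}(F\|G)$.

Finally, $\mathcal S_d$ is the probability simplex in $\mathbb R^d$. Inequalities between vectors are coordinatewise.

## 3. Proposed Algorithms

We first define the weighted estimator. Let $f_1,\dots,f_d$ be densities, and put $f_q=\sum_jq_jf_j$ for $q\in\mathcal S_d$. For observations $Y_1,\dots,Y_n$, the *likelihood matrix* $A$ has entries

$$
a_{ij}=f_j(Y_i)\big/\max_lf_l(Y_i).
$$

If all the densities vanish at $Y_i$, we fill row $i$ with ones, which ignores that observation. Up to a constant, the likelihood is $L(q)=\prod_i(Aq)_i$.

Fix $\alpha_1,\dots,\alpha_d>0$. Draw independent weights $w_i\sim\mathrm{Exp}(1)$ and $\gamma_j\sim\mathrm{Gamma}(\alpha_j,1)$, and let

$$
\hat q=\operatorname*{arg\,max}_{q\in\mathcal S_d}\ \sum_{i=1}^nw_i\log(Aq)_i+\sum_{j=1}^d\gamma_j\log q_j. \tag{3}
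$$

The objective is strictly concave. Its second sum represents artificial observations that reveal their mixture component.

Our first algorithm applies (3) directly. It is intended for convex models dominated by a $\sigma$-finite measure. Such a model is separable in total variation, so it contains a sequence $G_1,G_2,\dots$ whose convex hull is dense in it. We use the first $d_n$ of them, where $d_n\to\infty$ and $d_n\log n=o(n)$. If finitely many components generate $\mathcal M$, we simply use all of them.

> **Algorithm 1: Mixture Bootstrap**
>
> **for** $t=1,2,\dots$ **do**
>
> 1. For each arm $k$, let $n$ be its number of observations. With probability $e^{-n^2}$, set $V_k:=1$. Otherwise:
>    - draw fresh weights and solve (3) for $G_1,\dots,G_{d_n}$ with $\alpha_j=1$;
>    - set $\hat G:=\sum_j\hat q_jG_j$ and $V_k:=\rho(\hat G)$.
> 2. Pull an arm with the largest $V_k$ and store the observation.

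The second algorithm needs no densities. For each $n$, it uses a randomized rounding $R_n$ from $\mathcal Y$ to a set of $d_n$ points of $\mathcal Y$, with $d_n\log n=o(n)$. The rounding probabilities are continuous in the input, and the largest distance by which a point is moved tends to zero. Partitions of unity provide such roundings. We discard points that have probability zero under $R_nG$ for all $G\in\mathcal M$. If $\mathcal Y$ is finite, $R_n$ is the identity.

> **Algorithm 2: Projected Bootstrap**
>
> When an arm reaches $n$ observations, round all of them independently with $R_n$ and store the counts $c_1,\dots,c_{d_n}$. Proceed as in Algorithm 1, with the fit replaced by:
>
> - draw $\hat q\sim\mathrm{Dir}(1+c_1,\dots,1+c_{d_n})$;
> - choose measurably $\hat G\in\arg\max_{G\in\mathcal M}\sum_j\hat q_j\log(R_nG)_j$, and set $V_k:=\rho(\hat G)$.

**Remark 1** When the components are point masses, the solution of (3) is a Dirichlet vector. Thus Algorithm 2 is also a weighted maximum likelihood fit, with one artificial observation per point. Apart from the event of probability $e^{-n^2}$, both algorithms reduce to Multinomial TS (Riou and Honda, 2020) for the model of all distributions on $\{0,\frac1M,\dots,1\}$. Neither algorithm computes $\mathcal K_{\inf}$, and neither fit involves $\rho$.

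**Remark 2** The event of probability $e^{-n^2}$ serves the same purpose as the artificial reward in Non-parametric TS. For small $n$, the components or the grid may be too coarse to produce an optimistic fit. This event prevents an arm from being abandoned at that stage.

## 4. Main Results

The first theorem gives the exact distribution of (3). Given the weights, define the $n\times d$ matrix

$$
B_{ij}=\sqrt{\frac{w_i}{\gamma_j}}\;\frac{a_{ij}\hat q_j}{(A\hat q)_i}.
$$

Draw sets $I\subseteq[n]$ and $J\subseteq[d]$ of equal size, with probability proportional to $\det(B_{I,J})^2$. The empty determinant is one.

**Theorem 3** *For every data set and all $\alpha_1,\dots,\alpha_d>0$, the conditional density of $\hat q$ given $(I,J)$ is proportional to*

$$
\prod_{j=1}^dq_j^{\alpha_j-1}\ \prod_{i\notin I}(Aq)_i\ \prod_{j\in J}q_j. \tag{4}
$$

*Moreover, $|I|\le\operatorname{rank}A$.*

The density (4) is the posterior under the prior $\mathrm{Dir}(\alpha)$, after the observations in $I$ have been replaced by direct observations of the components in $J$. The theorem concerns a fixed matrix. It therefore applies to dependent, adaptively collected or misspecified data. Some modification of the data is to be expected from any efficient method, because sampling the original posterior is NP-hard for very small $\alpha$ (Sontag and Roy, 2011).

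On a fine grid, the rank of $A$ can be as large as $n$. The next theorem shows that only the numerical rank matters.

**Theorem 4** *Suppose that $A$ is within $\epsilon$ in every entry of a matrix of rank at most $r$. Then, with $N=n+\sum_j\alpha_j$,*

$$
P(|I|>r)\le4(N+1)^{9/4}\sqrt\epsilon .
$$

This bound does not involve $d$. In particular, it holds uniformly over all discretizations of a Dirichlet process prior. We now turn to the regret.

**Theorem 5** *Let $\mathcal M$ be weakly compact and convex, and let $\rho$ be continuous. On every instance, Algorithm 2 satisfies*

$$
\mathrm E[R_T]\le\sum_{k:\Delta_k>0}\frac{\Delta_k\log T}{\overline{\mathcal K}(F_k,\mu^*)}+o(\log T).
$$

*If $\mathcal M$ is dominated, so does Algorithm 1. In particular, the lower bound (1) is achieved whenever $\rho$ is concave, for instance a mean, and $\mu^*<\max_{\mathcal M}\rho$.*

For the converse, let $\mathcal Y=[d]$. A *consistent estimator* is a Borel map $\psi:\mathcal S_d\to\mathcal M$ such that $\psi(q)\to G$ whenever $q\to G\in\mathcal M$. Its *bootstrap* is Algorithm 2 with $\hat G=\psi(\hat q)$. A reward function $r\in[0,1]^d$ defines the value $\rho(G)=r^\top G$.

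**Theorem 6** *Let $\mathcal M$ be a compact connected set of distributions with full support on $[d]$. The following are equivalent.*

*(a) $\mathcal M$ is convex.*

*(b) There is a consistent estimator whose bootstrap achieves (1) for every reward function and every instance with $\mu^*<\max_{\mathcal M}\rho$.*

*When these conditions hold, maximum likelihood is such an estimator.*

The estimator in (b) is a fixed fitting routine, which depends neither on the reward function nor on the sample size. The theorem does not exclude indices designed for one particular reward function.

### General Outline of the Proof

Theorems 3, 4 and 6 are proved in Appendices A, B and F. For Theorem 5, we use the split into post-convergence and pre-convergence terms from Agrawal and Goyal (2013) and Riou and Honda (2020). Let arm 1 be optimal, let arm $k$ be suboptimal, and let $k(t)$ be the arm pulled at round $t$. For $\epsilon>0$,

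$$
\mathrm E[N_k(T)]\le
\underbrace{\mathrm E\sum_{t=1}^T\mathbb 1\big(k(t)=k,\ V_k(t)\ge\mu^*-\epsilon\big)}_{\text{(Post-CV)}}
+\underbrace{\mathrm E\sum_{t=1}^T\mathbb 1\big(\max_lV_l(t)<\mu^*-\epsilon\big)}_{\text{(Pre-CV)}} .
$$

**Proposition 7** *For both algorithms and every $0<\kappa<\overline{\mathcal K}(F_k,\mu^*)$, there is $\epsilon>0$ such that* $\text{(Post-CV)}\le\kappa^{-1}\log T+O(1)$.

**Proposition 8** *For both algorithms and every $\epsilon>0$,* $\text{(Pre-CV)}=O(1)$.

Letting $\kappa\uparrow\overline{\mathcal K}(F_k,\mu^*)$ and using (2) gives Theorem 5.

The propositions rest on three lemmas, in which $\alpha_j=1$. We write $P^*$ for probability over the weights with the data fixed, and set

$$
\eta=\frac d{n+d},\qquad C=\big(e(n+d)\big)^d .
$$

For $q\in\mathcal S_d$, let $q^\circ\in\mathcal S_d$ be proportional to $(\lfloor nq_j\rfloor+1)_{j\in[d]}$. The first lemma follows from Theorem 3. It compares bootstrap probabilities with likelihood ratios on every data set.

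**Lemma 9** *For every data set, every nonempty Borel set $Q\subseteq\mathcal S_d$ and every $y\in\mathcal S_d$,*

$$
L(y)\,P^*(\hat q\in Q)\le C^3\,\max_{q\in Q}L(q^\circ)\ P^*\big(\hat q\ge(1-2\eta)y\big).
$$

Averaging over the data gives concentration and anti-concentration bounds with no regularity conditions on the densities.

**Lemma 10** *Let $Y_1,\dots,Y_n$ be i.i.d. with density $f$, and let $p\in\mathcal S_d$ satisfy $\|f-f_p\|_1\le\zeta$.*

*(i) Let $\beta,b\in(0,1)$. If $H_\beta(f,f_q)\le h$ for all $q$ in a Borel set $Q$, then*

$$
\mathrm E\big[P^*(\hat q\in Q)^\beta\big]\le C^4\left(\frac{h+\zeta^{1-\beta}+\eta^\beta}{1-b}+\frac\zeta b\right)^n .
$$

*(ii) If $8\eta\le\delta\le1$ and $U=\{q:\|f_q-f_p\|_1\le\delta\}$, then*

$$
\mathrm E\left[\frac{P^*(\hat q\notin U)}{P^*(\hat q\in U)}\right]\le C^4\left(1-\frac{\delta^3}{10}+\frac{4\zeta}\delta\right)^n .
$$

We treat the two algorithms together. In Algorithm 1, let $R_n$ be the identity. In Algorithm 2, let the $f_j$ be the point masses on the grid. In both cases $\hat q$ has the distribution of (3), and $\hat G=\psi_n(\hat q)$ for a map $\psi_n$ into $\mathcal M$.

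For an arm with distribution $F$, Lemma 10 applies with $f$ the density of $R_nF$. Choosing $p$ to minimize $\|f-f_p\|_1$, we have

$$
\zeta\to0,\qquad\eta\to0,\qquad C=e^{o(n)}\qquad(n\to\infty). \tag{5}
$$

The last lemma shows that $\psi_n(q)$ can be far from the truth only if $f_q$ is.

**Lemma 11** *For both algorithms, all $q\in\mathcal S_d$ with positive entries and all $\beta\in(0,1/2)$,*

$$
H_\beta(f,f_q)\le H_{\beta/(1-\beta)}\big(R_nF,R_n\psi_n(q)\big)^{1-\beta}.
$$

## 5. Examples

**One observation.** Take $n=1$, $d=2$, $A=(1,\frac12)$ and $\alpha=(1,1)$. The event $\hat q_1\le t$ is

$$
\frac{w_1}{1+t}+\frac{\gamma_1}t\le\frac{\gamma_2}{1-t},
$$

which has probability $t(1+t)/2$. The bootstrap density is therefore $\frac12+t$, whereas the posterior density is $\frac23(1+t)$. Theorem 3 gives the decomposition

$$
\tfrac12+t=\tfrac58\cdot\tfrac23(1+t)+\tfrac13\cdot2t+\tfrac1{24}\cdot2(1-t).
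$$

The observation is kept with probability $5/8$. Otherwise it is replaced by one of the two components.

**Gaussian noise.** Let $f_j$ be the density of $\mathcal N(\theta_j,1)$, for any grid of points $\theta_j\in[0,1]$. Suppose that $|Y_i|\le R$ for all $i$. Then $a_{ij}=c_ie^{Y_i\theta_j}e^{-\theta_j^2/2}$ with $c_i\le e^{R+1/2}$. Keeping $r\ge e^2R$ terms of the series of $e^{Y_i\theta_j}$ gives a matrix of rank at most $r$, with entrywise error at most

$$
e^{2R+1/2}R^r/r!\le e^{2R+1/2-r}.
$$

By Theorem 4, at most $\lceil8R+1+7\log(N+1)\rceil$ observations are replaced, with probability at least $1-4/n$. For Gaussian noise, $R=O(\sqrt{\log n})$ with high probability. One concave maximization thus gives an exact sample from a discretized Dirichlet process mixture posterior, up to $O(\log n)$ observations. This parallels the $O(\log n)$ bound of Polyanskiy and Wu (2020) on the number of atoms of the unweighted estimator.

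**Convex models.** Theorem 5 covers arbitrary rewards in $[0,1]$ observed through any known weakly continuous channel whose output distribution determines the mean. This includes additive noise, privacy mechanisms and censoring at an independent uniform threshold. It also covers bounded monotone densities on $[0,1]$. After rescaling the mean, it covers the heavy-tailed class $\mathrm E|Y|^{1+a}\le c$ for fixed $a,c>0$.

**A non-convex model.** Let $Y$ be binomial with parameters $(2,\theta)$, and let the reward be $Y/2$. The weighted maximum likelihood estimate of $\theta$ is the weighted mean reward. Its bootstrap is therefore Multinomial TS, which makes no use of the model. For arms with $\theta=1/4$ and $\theta=3/4$, it pulls the worse arm about $\log T/0.83$ times. The bound (1) for the binomial model is $\log T/\log3\approx\log T/1.10$.

## 6. Conclusion

Random reweighting is usually regarded as an approximation of posterior sampling. In mixture models, it is exact posterior sampling for a nearby data set. It explores optimally in every weakly compact convex model, and Theorem 6 shows that convexity cannot be dropped. The optimality of Dirichlet weights for bounded rewards thus reflects the convexity of the set of distributions on $[0,1]$.

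Two limitations remain. Each draw needs one weighted fit, which has a closed form only in special models. Also, our regret bound is asymptotic, and the constant $C$ is exponential in the number of components. Theorem 4 suggests looking for finite-time bounds in terms of the numerical rank instead.

## Appendix A. Proof of Theorem 3

Let $W=\sum_iw_i+\sum_j\gamma_j$. We remove the simplex constraint by maximizing

$$
\sum_iw_i\log(Ax)_i+\sum_j\gamma_j\log x_j-\sum_jx_j
$$

over $x\in(0,\infty)^d$. At $x=tq$ with $q\in\mathcal S_d$, this equals the objective of (3) plus $W\log t-t$. Hence its unique maximizer is $x=W\hat q$. With $s=Ax$, this maximizer is characterized by

$$
\sum_i\frac{w_i}{s_i}a_{ij}+\frac{\gamma_j}{x_j}=1\qquad(j\in[d]). \tag{6}
$$

For $v\in\mathbb R^n$, let $u_j=1-\sum_iv_ia_{ij}$. Let $\mathcal V$ be the set of $v$ for which all $v_i$ and all $u_j$ are positive. Consider the map

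$$
(v,x)\longmapsto(w,\gamma),\qquad w_i=v_is_i,\quad\gamma_j=u_jx_j, \tag{7}
$$

from $\mathcal V\times(0,\infty)^d$ to $(0,\infty)^{n+d}$. It is onto: given the weights, take the maximizer $x$ and put $v_i=w_i/s_i$. It is one-to-one, because (7) implies (6), which determines $x$ and then $v$.

Its Jacobian matrix is

$$
\begin{pmatrix}\operatorname{diag}(s)&\operatorname{diag}(v)A\\-\operatorname{diag}(x)A^\top&\operatorname{diag}(u)\end{pmatrix}.
$$

In these coordinates, $B_{ij}=\sqrt{v_i/s_i}\;a_{ij}\sqrt{x_j/u_j}$. By the Schur complement formula, the Jacobian determinant is

$$
\prod_is_i\cdot\det\!\big(\operatorname{diag}(u)+\operatorname{diag}(x)A^\top\operatorname{diag}(v/s)A\big)
=\prod_is_i\prod_ju_j\cdot\det(\mathrm{Id}+B^\top B). \tag{8}
$$

It is positive, so (7) is a diffeomorphism.

The Cauchy–Binet formula gives $\det(\mathrm{Id}+B^\top B)=\sum_{|I|=|J|}\det(B_{I,J})^2$. Therefore

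$$
P(I,J\mid w,\gamma)=\frac{\det(A_{I,J})^2\prod_{i\in I}(v_i/s_i)\prod_{j\in J}(x_j/u_j)}{\det(\mathrm{Id}+B^\top B)}. \tag{9}
$$

Since $W=\sum_jx_j$, the density of the weights is

$$
e^{-\sum_jx_j}\prod_j\frac{(u_jx_j)^{\alpha_j-1}}{\Gamma(\alpha_j)}.
$$

Multiplying it by (8) and (9), we find that the joint density of $(v,x,I,J)$ is

$$
\Bigg[\det(A_{I,J})^2\prod_{i\in I}v_i\prod_{j\notin J}u_j\prod_j\frac{u_j^{\alpha_j-1}}{\Gamma(\alpha_j)}\Bigg]
\Bigg[e^{-\sum_jx_j}\prod_jx_j^{\alpha_j-1}\prod_{i\notin I}(Ax)_i\prod_{j\in J}x_j\Bigg].
$$

The first factor does not involve $x$, the second does not involve $v$, and the domain is a product. Given $(I,J)$, the density of $x$ is thus proportional to the second factor. Apart from the exponential, that factor is homogeneous in $x$. Writing $x=W\hat q$ and integrating over $W$ gives (4).

Finally, (9) vanishes when $|I|>\operatorname{rank}A$. ∎

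## Appendix B. Proof of Theorem 4

We keep the notation of Appendix A. Each row of $A$ has maximum one, so $u>0$ implies $v_i<1$. Hence $w_i<s_i\le W$. Define

$$
D=\operatorname{diag}\big(\sqrt{w_i}/s_i\big),\qquad
\Omega=\operatorname{diag}(\gamma_j/x_j^2)+A^\top D^2A,\qquad S=A\Omega^{-1}A^\top .
$$

Then $S$ is positive semidefinite and $B(\mathrm{Id}+B^\top B)^{-1}B^\top=DSD$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of this last matrix. They lie in $[0,1)$.

### B.1. Reduction to a Trace

By the Cauchy–Binet formula,

$$
\mathrm E\big[t^{|I|}\mid w,\gamma\big]=\frac{\det(\mathrm{Id}+tBB^\top)}{\det(\mathrm{Id}+BB^\top)}=\prod_l(1-\lambda_l+\lambda_lt).
$$

So $|I|$ is conditionally a sum of independent Bernoulli variables with means $\lambda_l$, as for any determinantal process (Hough et al., 2006). In particular, $P(|I|>r\mid w,\gamma)\le\sum_{l>r}\lambda_l$.

Let $\tilde A$ be the approximating matrix, and let $\Pi$ be the orthogonal projection onto the orthogonal complement of its column space. The eigenvalue $\lambda_l$ is at most $\|D\|^2$ times the $l$-th eigenvalue of $S$. Since $\Pi$ has corank at most $r$, Ky Fan's principle bounds the sum of all but the $r$ largest eigenvalues of $S$ by $\operatorname{tr}(\Pi S)$. Finally, $\|D\|^2\le1/\min_iw_i$. Therefore

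$$
P(|I|>r\mid w,\gamma)\le\frac{\operatorname{tr}(\Pi S)}{\min_iw_i}. \tag{10}
$$

### B.2. Bounding the Trace

Write $\partial_i=\partial/\partial w_i$. Differentiating (6) gives $\partial_ix=\Omega^{-1}a_i/s_i$, where $a_i$ is row $i$ of $A$. Thus $s_i\partial_is$ is column $i$ of $S$. In particular, $\partial_is_i\ge0$.

For a nonnegative function $h$ that is smooth and nondecreasing in $w_i$, integration by parts against the exponential density gives $\mathrm E[\partial_ih]\le\mathrm E[h]$. Taking $h=s_i^2/2$ and $h=Ws_i$, we obtain

$$
\mathrm E[S_{ii}]\le\tfrac12\mathrm E[W^2],\qquad\mathrm E[W\partial_is_i]\le\mathrm E[W^2]. \tag{11}
$$

The first inequality shows that all entries of $S$ are integrable.

Let $z=\Pi s=\Pi(A-\tilde A)x$. Then $|z_i|\le\|z\|_2\le\sqrt n\,\epsilon W$, and

$$
(\Pi S)_{ii}=s_i\partial_iz_i=\partial_i(s_iz_i)-z_i\partial_is_i .
$$

By (11), the last term has absolute expectation at most $\sqrt n\,\epsilon\,\mathrm E[W^2]$. Since $|s_iz_i|\le\sqrt n\,\epsilon W^2$, integration by parts gives $|\mathrm E[\partial_i(s_iz_i)]|\le2\sqrt n\,\epsilon\,\mathrm E[W^2]$, including the boundary term at $w_i=0$. Summing over $i$ and using $\mathrm E[W^2]=N(N+1)$,

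$$
\mathrm E[\operatorname{tr}(\Pi S)]\le3n^{3/2}\epsilon N(N+1).
$$

For $t>0$, we have $P(\min_iw_i<t)\le nt$. Hence (10) yields

$$
P(|I|>r)\le nt+3n^{3/2}\epsilon N(N+1)/t .
$$

The infimum over $t$ is $2\sqrt{3n^{5/2}\epsilon N(N+1)}\le4(N+1)^{9/4}\sqrt\epsilon$. ∎

## Appendix C. Bounds for the Weighted Estimator

### C.1. Proof of Lemma 9

The normalizing constant of $q^\circ$ is at most $n+d$. Hence

$$
q^\circ\ge(1-\eta)q,\qquad\min_jq_j^\circ\ge\frac1{n+d}. \tag{12}
$$

Fix $(I,J)$ and let $L'(q)=\prod_{i\notin I}(Aq)_i\prod_{j\in J}q_j$. We use two observations.

- Both $L$ and $L'$ are products of $n$ linear forms with nonnegative coefficients, and $(1-\eta)^n\ge e^{-d}$. So $q\ge(1-\eta)q'$ implies $L(q)\ge e^{-d}L(q')$ and $L'(q)\ge e^{-d}L'(q')$.
- At a point $q^\circ$, every factor lies in $[1/(n+d),1]$. As $|I|=|J|\le d$, the ratio $L'(q^\circ)/L(q^\circ)$ lies between $(n+d)^{-d}$ and $(n+d)^d$.

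Together they give $L'(q)\le CL(q^\circ)$. Integrating against the uniform distribution on $\mathcal S_d$,

$$
\int_QL'\le C\max_{q\in Q}L(q^\circ).
$$

For a lower bound we shrink the simplex, as in Blum and Kalai (1999). The set $\{q\ge(1-\eta)y^\circ\}$ has uniform probability $\eta^{d-1}\ge(n+d)^{-d}$, and is contained in $\{q\ge(1-2\eta)y\}$. On this set,

$$
L'(q)\ge e^{-d}L'(y^\circ)\ge e^{-2d}(n+d)^{-d}L(y).
$$

Hence $\int_{q\ge(1-2\eta)y}L'\ge C^{-2}L(y)$.

By Theorem 3, the two integral bounds prove the lemma conditionally on $(I,J)$. The claimed inequality is linear in $P^*$, so we may average over $(I,J)$. ∎

### C.2. Proof of Lemma 10

The map $q\mapsto q^\circ$ takes at most $(n+1)^d\le C$ values. For each value $z$, put $y=(1-b)p+bz$ and $g=f_z/f_y$, with $0/0=1$. Then

$$
L(z)/L(y)=\prod_ig(Y_i),\qquad 0\le g\le1/b.
$$

This way of bounding a likelihood ratio in a convex model goes back to Pfanzagl (1988).

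**(i)** Split $Q$ into the nonempty sets $Q_z=\{q\in Q:q^\circ=z\}$. By Lemma 9,

$$
\mathrm E\big[P^*(\hat q\in Q_z)^\beta\big]\le C^3\Big(\int fg^\beta\Big)^n.
$$

Since $g^\beta\le1/b$ and $f_y\ge(1-b)f_p$,

$$
\int fg^\beta\le\int f_pg^\beta+\frac\zeta b\le\frac{H_\beta(f_p,f_z)}{1-b}+\frac\zeta b.
$$

Take $q\in Q_z$. By (12), $f_z\le f_q+\eta f_{q'}$ for some $q'\in\mathcal S_d$. Also $f_p\le f+|f-f_p|$. Subadditivity of powers and Hölder's inequality give

$$
H_\beta(f_p,f_z)\le H_\beta(f,f_z)+\zeta^{1-\beta}\le h+\eta^\beta+\zeta^{1-\beta}.
$$

Summing over $z$, and using the subadditivity of $t\mapsto t^\beta$, proves (i).

**(ii)** Take $b=\delta/4$, and split the complement of $U$ into sets $Q_z$ as above. If $q\ge(1-2\eta)y$, then $q\ge(1-2\eta-b)p$. This gives $\|q-p\|_1\le2(2\eta+b)\le\delta$, so $q\in U$. Lemma 9 therefore yields

$$
\mathrm E\left[\frac{P^*(\hat q\in Q_z)}{P^*(\hat q\in U)}\right]\le C^3\Big(\int fg\Big)^n\le C^3\Big(\int f_pg+\frac{4\zeta}\delta\Big)^n .
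$$

Substitute $f_p=f_y-b(f_z-f_p)$ and $f_z=f_y+(1-b)(f_z-f_p)$. With the Cauchy–Schwarz inequality, this gives

$$
\int f_pg=1-b(1-b)\int\frac{(f_z-f_p)^2}{f_y}\le1-b(1-b)\|f_z-f_p\|_1^2 .
$$

Since $z=q^\circ$ for some $q\notin U$, (12) gives $\|f_z-f_p\|_1\ge\delta-2\eta\ge3\delta/4$. Also $b(1-b)\ge3\delta/16$. Thus $\int f_pg\le1-\delta^3/10$, and summing over $z$ proves (ii). ∎

### C.3. Proof of Lemma 11

Let $g$ be the density of $R_n\psi_n(q)$. We first show that

$$
\int f\,\frac{f_q}g\le1. \tag{13}
$$

For Algorithm 1, $g=f_q$ and (13) is immediate, with $0/0=1$.

For Algorithm 2, $g$ maximizes $\sum_jq_j\log g_j$ over the convex set $R_n\mathcal M$. This set contains a positive vector, so $g$ is positive. It also contains $f$, so the derivative at $g$ in the direction $f-g$ is nonpositive. This is (13), the usual optimality condition for a log-optimal portfolio (Bell and Cover, 1980).

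By Hölder's inequality,

$$
H_\beta(f,f_q)=\int f\Big(\frac{f_q}g\Big)^\beta\Big(\frac gf\Big)^\beta
\le\Big(\int f\frac{f_q}g\Big)^\beta H_{\beta/(1-\beta)}(f,g)^{1-\beta},
$$

and (13) completes the proof. ∎

## Appendix D. Proof of Proposition 7

Generate in advance all the observations of each arm, and their roundings for every $n$. Let $P_{k,n}$ be the conditional probability, given these data, that $V_k\ge\mu^*-\epsilon$ when arm $k$ has $n$ observations.

For each $n$, at most one round with this sample size contributes to (Post-CV). It requires a success among at most $T$ draws. So, for every $\beta\in(0,1)$,

$$
\text{(Post-CV)}\le\sum_{n\ge0}\mathrm E\min\{1,TP_{k,n}\}\le\sum_{n\ge0}\min\big\{1,T^\beta\mathrm E[P_{k,n}^\beta]\big\}. \tag{14}
$$

Put $F=F_k$ and fix $\kappa'$ with $\kappa<\kappa'<\overline{\mathcal K}(F,\mu^*)$. We claim that there are $\beta'\in(0,1)$, $\epsilon>0$ and $n_0$ such that

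$$
H_{\beta'}(R_nF,R_nG)\le e^{-\beta'\kappa'}\quad\text{for all }n\ge n_0\text{ and }G\in\mathcal M\text{ with }\rho(G)\ge\mu^*-\epsilon. \tag{15}
$$

Otherwise, (15) fails along sequences $\beta_l'\to0$, $\epsilon_l\to0$, $n_l\to\infty$ and $G^{(l)}\in\mathcal M$. By compactness we may assume that $G^{(l)}\to G$, and then $\rho(G)\ge\mu^*$. The rounding moves points by a vanishing distance, so $R_{n_l}F\to F$ and $R_{n_l}G^{(l)}\to G$.

For any fixed $\beta'$, (H2) gives $H_{\beta'}(R_{n_l}F,R_{n_l}G^{(l)})\ge e^{-\beta'\kappa'}$ for large $l$. By (H1), $H_{\beta'}(F,G)\ge e^{-\beta'\kappa'}$. Letting $\beta'\downarrow0$ gives $\mathrm{KL}(F\|G)\le\kappa'$, which contradicts the choice of $\kappa'$.

Now let $\beta=\beta'/(1+\beta')$. Let $Q$ be the set of positive $q$ with $\rho(\psi_n(q))\ge\mu^*-\epsilon$. For $n\ge n_0$, Lemma 11 and (15) give $H_\beta(f,f_q)\le e^{-\beta\kappa'}$ on $Q$.

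Choose $b\in(0,1)$ with $e^{-\beta\kappa'}/(1-b)<e^{-\beta\kappa}$. By Lemma 10(i) and (5), for all sufficiently large $n$,

$$
\mathrm E[P_{k,n}^\beta]\le e^{-\beta n^2}+e^{o(n)}\left(\frac{e^{-\beta\kappa'}}{1-b}+o(1)\right)^n\le e^{-\beta\kappa n}.
$$

In (14), the terms with $n\le\kappa^{-1}\log T$ sum to at most $\kappa^{-1}\log T+1$. The remaining terms sum to $O(1)$, by comparison with a geometric series. ∎

## Appendix E. Proof of Proposition 8

Consider the rounds in which arm 1 has $n$ observations and every other index is below $\mu^*-\epsilon$. Given the data, each such round has $V_1\ge\mu^*-\epsilon$ with probability $P_{1,n}$. When this happens, arm 1 is pulled and its sample size changes. The expected number of earlier failures is at most $(1-P_{1,n})/P_{1,n}$. Thus

$$
\text{(Pre-CV)}\le\sum_{n\ge0}\mathrm E\left[\frac{1-P_{1,n}}{P_{1,n}}\right]. \tag{16}
$$

Every term is finite, since $P_{1,n}\ge e^{-n^2}$.

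Put $F=F_1$. We claim that there is $\delta\in(0,1)$ such that, for all large $n$ and all positive $q$,

$$
\|f_q-f\|_1\le2\delta\quad\Longrightarrow\quad\rho(\psi_n(q))\ge\mu^*-\epsilon. \tag{17}
$$

The left side implies $H_{1/3}(f,f_q)\ge\int\min\{f,f_q\}\ge1-\delta$. By Lemma 11,

$$
H_{1/2}\big(R_nF,R_n\psi_n(q)\big)\ge(1-\delta)^{3/2}.
$$

If the claim failed, compactness and (H1) would give $G\in\mathcal M$ with $\rho(G)\le\mu^*-\epsilon$ and $H_{1/2}(F,G)=1$. The latter means $G=F$, a contradiction.

For large $n$, (5) gives $\zeta\le\delta$ and $8\eta\le\delta$. By (17), the set $U$ of Lemma 10(ii) then satisfies $P_{1,n}\ge P^*(\hat q\in U)$. The $n$-th term of (16) is therefore at most $e^{o(n)}(1-\delta^3/10+o(1))^n$, and the series converges. ∎

## Appendix F. Proof of Theorem 6

The maximum likelihood estimator is consistent, because $\mathrm{KL}(q\|\psi(q))\le\mathrm{KL}(q\|G)\to0$ as $q\to G\in\mathcal M$. So (a) implies (b) by Theorem 5.

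Now suppose that $\mathcal M$ is not convex, and let $\psi$ be any consistent estimator. We construct an instance on which its bootstrap explores too much.

### F.1. The Estimator Increases a Divergence

Choose $G_1,G_2\in\mathcal M$ and a convex combination $q_0=t_1G_1+t_2G_2\notin\mathcal M$. Define $\delta>0$ by $5\delta=\min_{G\in\mathcal M}\mathrm{KL}(q_0\|G)$. Let $O$ be a compact neighborhood of $q_0$ in the interior of $\mathcal S_d$ on which $\mathrm{KL}(q_0\|q)\le\delta$. For $q\in O$,

$$
\sum_{l=1}^2t_l\big[\mathrm{KL}(G_l\|\psi(q))-\mathrm{KL}(G_l\|q)\big]=\mathrm{KL}(q_0\|\psi(q))-\mathrm{KL}(q_0\|q)\ge4\delta .
$$

Hence there are $F\in\{G_1,G_2\}$ and a set $O'\subseteq O$ of positive volume on which

$$
\mathrm{KL}(F\|\psi(q))\ge\mathrm{KL}(F\|q)+4\delta. \tag{18}
$$

Let $g\in\mathcal M$ be a point in the support of the image under $\psi$ of the uniform distribution on $O'$. Put $\kappa=\mathrm{KL}(F\|g)$. By continuity, $\kappa\ge4\delta$.

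### F.2. The Instance

Let $\lambda=\min_jg(j)$, and define the rewards $r_j=1-\lambda F(j)/g(j)\in[0,1]$. Then $\rho(g)=1-\lambda$. Since $F\ne g$,

$$
\rho(F)=1-\lambda\sum_j\frac{F(j)^2}{g(j)}<1-\lambda.
$$

Choose $\xi\in(0,\delta)$ so small that $\mu_1=1-\lambda(1+\xi)$ exceeds $\rho(F)$. As $\mathcal M$ is connected, some $F_1\in\mathcal M$ has value $\mu_1$. Take the two arms $F_1$ and $F_2=F$. Then $\mu_2<\mu_1<\max_{\mathcal M}\rho$.

If $\rho(G)\ge\mu_1$, then $\sum_jF(j)G(j)/g(j)\le1+\xi$. By Jensen's inequality,

$$
\mathrm{KL}(F\|G)=\kappa-\sum_jF(j)\log\frac{G(j)}{g(j)}\ge\kappa-\log(1+\xi).
$$

Therefore

$$
\mathcal K_{\inf}(F_2,\mu_1)\ge\overline{\mathcal K}(F_2,\mu_1)\ge\kappa-\delta. \tag{19}
$$

### F.3. The Number of Pulls

Let $m=\mu_1+\lambda\xi/2$, so that $\mu_1<m<\rho(g)$. Take a neighborhood of $g$ on which $\rho>m$ and $\mathrm{KL}(F\|\cdot)\le\kappa+\delta$. Let $Q$ be its preimage under $\psi$ within $O'$. By the choice of $g$, the set $Q$ has positive volume. By (18), $\mathrm{KL}(F\|q)\le\kappa-3\delta$ on $Q$.

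Let $\hat F_n$ be the empirical distribution of the first $n$ observations of arm 2. The density of $\hat q$ with respect to the uniform distribution is

$$
\frac{L(q)}{\int L}\ge\frac{L(q)}{\max L}=e^{-n\mathrm{KL}(\hat F_n\|q)}.
$$

Almost surely, $\mathrm{KL}(\hat F_n\|q)\to\mathrm{KL}(F\|q)$ uniformly on $O$. So there is $c\in(0,1)$, depending on the data, such that for every sample size $n$,

$$
P^*(V_2>m)\ge P^*(\hat q\in Q)\ge c\,e^{-n(\kappa-2\delta)}.
$$

By the consistency of $\psi$, almost surely $P^*(V_1\le m)\to1$ as the sample size of arm 1 grows.

Fix $0<\theta<1/(\kappa-2\delta)$ and condition on the data. For large $T$, consider a round in $(T/2,T]$ before which arm 2 has been pulled at most $\theta\log T$ times. Arm 1 then has at least $T/3$ observations. So arm 2 is pulled with probability at least $p_T=\frac c2T^{-\theta(\kappa-2\delta)}$. Consequently,

$$
P\big(N_2(T)\le\theta\log T\mid\text{data}\big)\le P\big(\mathrm{Bin}(\lfloor T/2\rfloor,p_T)\le\theta\log T\big).
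$$

The right side tends to zero, since $Tp_T$ grows as a positive power of $T$. Taking expectations, letting $\theta\uparrow1/(\kappa-2\delta)$ and using (19), we conclude that

$$
\liminf_{T\to\infty}\frac{\mathrm E[N_2(T)]}{\log T}\ge\frac1{\kappa-2\delta}>\frac1{\kappa-\delta}\ge\frac1{\mathcal K_{\inf}(F_2,\mu_1)} .
$$

Hence (b) fails. ∎
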